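\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{booktabs}

\newenvironment{proof}{\noindent{\bf Proof: }}{\hfill\rule{2mm}{2mm}\par\medskip}
\newenvironment{proofof}[1]{\medskip\noindent{\bf Proof of #1: }}{\hfill\rule{2mm}{2mm}\par\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\title{A Larger Budget Can Hurt in Every Fair and Efficient Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In budget-feasible allocation of indivisible goods, agents have additive values and each agent must be able to afford her bundle.
Wu, Li and Gan (IJCAI 2021) proved that maximizing the {\em Nash social welfare} (NSW) gives an allocation that is Pareto optimal (PO) and $1/4$-approximately envy-free up to one good ($1/4$-EF1).
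We ask how much an agent can lose when her own budget grows and nothing else changes.
Under Max-NSW with $n$ agents, the fraction of her old value that she is sure to keep, after $n-1$ items are discounted, is $\Theta(1/n)$.
No other choice of a fair and efficient allocation makes this fraction a constant.
For every fixed $\alpha>0$ and all large $n$, we construct an instance in which raising one agent's budget leaves her with an $O(1/\log n)$ fraction of her value, whichever PO and $\alpha$-EF1 allocations are chosen before and after.
The budget-cost ratio in this instance can be any prescribed constant.
For two agents, the best fraction that a PO and approximately EF1 rule can guarantee is exactly $1/2$.
\end{abstract}

\section{Introduction}

The recipients of indivisible goods often have limited room for them.
In the budget-feasible model of Wu, Li and Gan~\cite{WLG21}, every item has a cost, and the total cost of an agent's bundle may not exceed her budget.
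A budget in this model is a capacity, such as storage space or working time.
It is not a claim against the other agents, and an agent is free to leave part of it unused.

Without budgets, an allocation that maximizes the {\em Nash social welfare} (NSW), the product of the agents' values, is Pareto optimal (PO) and envy-free up to one good (EF1)~\cite{CKMPSW19}.
With budgets, such a Max-NSW allocation is still PO and $1/4$-EF1, and its guarantee approaches $1/2$ when the items are cheap relative to the budgets~\cite{WLG21}.
These results compare different agents within one instance.

We compare one agent with herself in two instances.
Suppose that her budget grows, while all values, costs and other budgets stay the same.
Every allocation that was feasible remains feasible, and she is the only agent who has gained an option.
One would expect her to be at least as well off as before.
If she is not, then she has a reason to give up capacity, or to hide it from the allocator.

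\subsection{Our Results}

We call a rule {\em $\beta$-monotone} if an agent whose budget grows always keeps at least a $\beta$ fraction of her value.
Since a single item can account for nearly all of that value, we also consider $\beta$-monotonicity {\em up to $k$ items}, in which the $k$ best items of her old bundle are discounted.
Valuations are additive throughout.

Max-NSW is not $\beta$-monotone for any $\beta>0$, even with two agents.
Our first result determines, within a constant factor, what it guarantees once the effect of single items is removed.

\medskip
\noindent{\bf Main Result 1.} {\em With $n\ge 5$ agents, Max-NSW is $\frac{1}{4n}$-monotone up to $n-1$ items. It is not better than $\frac{10}{n}$-monotone up to any given number of items.}

\medskip
\noindent
The positive part holds for every PO and $1/4$-EF1 rule.
So Max-NSW is, within a constant factor, the least monotone of these rules, and it is natural to look for a better one.
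With two agents there is one.

\medskip
\noindent{\bf Main Result 2.} {\em With two agents, there is a rule that is PO, $\frac12$-EF1 and $\frac12$-monotone. For every $\alpha>0$, no PO and $\alpha$-EF1 rule is better than $\frac12$-monotone.}

\medskip
\noindent
With many agents no constant is possible, however weak the fairness requirement is.

\medskip
\noindent{\bf Main Result 3.} {\em Fix $\alpha>0$. For all large $n$, there are two instances with $n$ agents that differ only in the budget of agent $1$ and have the following property.
Every PO and $\alpha$-EF1 allocation under the larger budget gives her an $O(1/\log n)$ fraction of the value that any such allocation gives her under the smaller budget.}

\medskip
\noindent
This is a statement about all fair and efficient allocations of two fixed instances, so neither tie-breaking nor randomizing among such allocations avoids it.
For $\alpha\le 1/4$ both instances have such allocations.
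For any given $k$, the instances can be chosen so that the result holds up to $k$ items and with EF1 weakened to EF$k$.
They can also be chosen to have any fixed budget-cost ratio, so the large budgets that improve the fairness of Max-NSW do not restore monotonicity.
The budget increase in Main Result~3 is by a large factor, whereas in Main Result~1 an arbitrarily small increase suffices.

\paragraph{Technical Novelty.}
The tight example of~\cite{WLG21} rests on an agent who must choose between one bulky item and many small ones.
We connect many such choices, so that a large set of items can be released cheaply as a whole, although releasing a small part of it is expensive per item.

For Main Result~3 we must control all fair and efficient allocations, and there is no objective function to work with.
We let all agents but one share a supply of identical small items.
Approximate fairness forces each of them to have a high enough value to act as if utility were transferable, and Pareto optimality then becomes a cost minimization problem.
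Under the smaller budget, every cheapest way of giving agent $1$ a low value leaves her envious.
Under the larger budget, every cheapest way of giving her a high value makes others envy her.

\subsection{Related Work}

Work on the budget-feasible model has concentrated on the existence and computation of fair allocations.
Identical valuations are treated in~\cite{GLW23,BKSS23a}, existence under agent-specific costs in~\cite{BKSS23b}, and polynomial-time computation of EF1 allocations in~\cite{HMZ26,LT26}.
Garbea et al.~\cite{GGT23} combine envy-freeness up to any good with high NSW for two and three agents.
The fairness of Max-NSW under matroid and related constraints is studied in~\cite{WCN24,CES24}, and the compatibility of exact or approximate EF1 with PO for submodular valuations in~\cite{MS26,CN26}.
We know of no earlier study of how an agent's value depends on her own budget in this model.

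Monotonicity requirements are classical in bargaining and fair division~\cite{KS75,MT88}.
Max-NSW is monotone in the resources and in the population for a divisible cake~\cite{SS19}.
For indivisible goods it fails both properties, while its weighted version is monotone in an agent's weight~\cite{CSS21}; see also~\cite{Mono26}.
Abebe et al.~\cite{ACGH20} quantify its failure of population monotonicity in matching markets.
A weight is an entitlement and a budget is not, and our results show that the two behave very differently.

The closest results concern incentives.
S\"onmez~\cite{Son97} showed that in two-sided markets, no stable matching rule prevents hospitals from gaining by understating their capacities.
For divisible goods under generalized assignment constraints, Barman et al.~\cite{BCS26} show that PO and envy-freeness exclude truthfulness, with instances in which a misreport gains a constant factor.
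Tr\"obst and Vazirani~\cite{TV24} bound the gain from misreporting under Nash bargaining in matching markets by a factor of $2$.
Main Result~3 gives an unbounded gain for indivisible goods, when the only private information is one agent's budget and fairness is only approximate.

\section{Preliminaries}

An instance has a set $N=\{1,\dots,n\}$ of agents and a finite set $M$ of items.
Item $j$ has a cost $c_j\ge 0$.
Agent $i$ has a budget $B_i\ge 0$ and a nonnegative additive valuation $v_i$.
We write $c(S)=\sum_{j\in S}c_j$, and say that agent $i$ can {\em afford} $S$ if $c(S)\le B_i$.
An {\em allocation} is a partition $\mathbf{X}=(X_0,X_1,\dots,X_n)$ of $M$ in which each agent $i$ can afford $X_i$.
The items in $X_0$ are unallocated.
The {\em budget-cost ratio} is the minimum of $B_i/c_j$ over all agents and all items of positive cost.

\begin{definition}[EF$k$]
For $\alpha\in(0,1]$ and $k\ge1$, an allocation $\mathbf{X}$ is {\em $\alpha$-EF$k$} if the following holds for all distinct $i,j\in N$.
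Every $S\subseteq X_j$ that $i$ can afford has a subset $Q$ with $|Q|\le k$ and $v_i(X_i)\ge\alpha\cdot v_i(S\setminus Q)$.
\end{definition}

\begin{definition}[PO]
An allocation is {\em PO} if no allocation gives every agent at least the same value and some agent a higher value.
\end{definition}

\begin{definition}[Max-NSW]
A {\em Max-NSW allocation} maximizes the number of agents with positive value and, subject to this, the product of the positive values.
\end{definition}

\begin{theorem}[Wu, Li and Gan~\cite{WLG21}]\label{thm:wlg}
Every Max-NSW allocation is PO and $\frac14$-EF1.
\end{theorem}

The proof in~\cite{WLG21} covers pairs of agents with positive values, and the remaining cases of an EF1 violation are immediate.
If the envious agent has value zero, then she values two items of the envied set, and she can take the one that its holder values less.
If only the holder has value zero, then the envious agent can take the whole set.

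A {\em rule} maps every instance to an allocation.
It is PO or $\alpha$-EF$k$ if all its outputs are.

\begin{definition}[Budget Monotonicity]
Let $\beta\in(0,1]$ and $k\ge0$.
A rule is {\em $\beta$-monotone up to $k$ items} if the following holds.
Whenever it outputs $\mathbf{X}$ on an instance, and $\mathbf{X}'$ after only the budget of agent $i$ is increased, there is $Q\subseteq X_i$ with $|Q|\le k$ and
\[
v_i(X_i')\ge\beta\cdot v_i(X_i\setminus Q).
\]
When $k=0$, we say that the rule is {\em $\beta$-monotone}.
\end{definition}

In all constructions below, values that are not specified are zero.

\section{Max-NSW is $\Theta(1/n)$-Monotone up to $n-1$ Items}

This section proves the first main result.
Both of its parts hold for every way of breaking ties among Max-NSW allocations.

\begin{theorem}\label{thm:nsw}
With $n$ agents, Max-NSW is $\frac1{4n}$-monotone up to $n-1$ items.
For $n\ge5$, $k\ge1$ and $\beta>\frac{10}{n}$, it is not $\beta$-monotone up to $k$ items, even for arbitrarily small budget increases.
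\end{theorem}

We first give an example showing that some items have to be discounted, even with two agents and large budgets.

\begin{example}
Let $\kappa$ be a positive integer and $H>0$.
One item has cost $\frac12$ and value $H$ for both agents.
There are also $\kappa+1$ items of cost $1$ that agent $1$ values at $1$ each, and one item of cost $1$ that agent $2$ values at $\kappa+\frac12$.
Let $B_2=\kappa+2$.
Max-NSW gives the contested item to the agent who has the lower value without it.
For $B_1=\kappa+\frac12$ this is agent $1$, who gets $\kappa+H$.
For $B_1=\kappa+\frac32$ it is agent $2$, and agent $1$ gets $\kappa+1$.
The ratio of her two values tends to $0$ as $H$ grows.
\end{example}

The positive part of the theorem uses only fairness and efficiency.

\begin{lemma}\label{lem:general}
With $n$ agents, every PO and $\alpha$-EF1 rule is $\frac{\alpha}{n}$-monotone up to $n-1$ items.
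\end{lemma}
\begin{proof}
Let $S$ be the bundle of agent $i$ before her budget grows, let $\mathbf{X}'$ be the allocation afterwards, and let $u=v_i(X_i')$.
She can still afford every subset of $S$.
By PO, $v_i(S\cap(X_0'\cup X_i'))\le u$.
For each other agent $j$, removing at most one item from $S\cap X_j'$ leaves a set that she values at most $u/\alpha$.
So removing at most $n-1$ items from $S$ leaves a value of at most $u+(n-1)u/\alpha\le nu/\alpha$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:nsw}}
The first statement follows from Theorem~\ref{thm:wlg} and Lemma~\ref{lem:general}.

For the second, let $p=\lfloor (n-1)/2\rfloor\ge2$, let $\rho=(2/p)^{1/p}\le1$, and let $\epsilon>0$.
Besides agent $1$ there are agents $a_1,\dots,a_p$ and $b_1,\dots,b_p$, each with budget $2$.
If $n$ is even, the last agent values only a private item, which she can afford, at $1$; we ignore her from now on.
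The other items are as follows, for $i,j\in\{1,\dots,p\}$.
Each set $S_i$ consists of $3k$ identical items, and the table gives its total cost and value.

\begin{center}
\begin{tabular}{ccl}
\toprule
items & cost & values\\
\midrule
$w_j$ & $2$ & $1$ for $a_j$; \ $1$ for $b_j$\\
$t_{ij}$ & $1/p$ & $\rho/p$ for $a_j$; \ $1/(2p)$ for $b_i$\\
$S_i$ & $1$ & $1/p$ for agent $1$; \ $1/2$ for $b_i$\\
$x$ & $p+\epsilon$ & $5/(2p)$ for agent $1$\\
\bottomrule
\end{tabular}
\end{center}

We raise $B_1$ from $p$ to $p+\epsilon$.
Under either budget, we can give $S=\bigcup_i S_i$ to agent $1$, $w_j$ to $b_j$, and $t_{1j},\dots,t_{pj}$ to $a_j$.
This has NSW $\rho^p=2/p$.
Under the larger budget, we can instead give $x$ to agent $1$, $w_j$ to $a_j$, and $S_i$ together with $t_{i1},\dots,t_{ip}$ to $b_i$.
This has NSW $5/(2p)$.

\begin{claim}\label{cl:nsw}
If agent $1$ does not hold $x$ and has value $y\in[0,1]$, then the NSW is at most $\max\{\frac{2y}{p},\frac{4}{ep}\}$.
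\end{claim}
\begin{proof}
Let $J$ be the set of indices $j$ for which $b_j$ holds $w_j$, and let $q=|J|/p$.
For $j\in J$, agent $b_j$ has value $1$ and agent $a_j$ has value $\rho(1-d_j)$, where $d_j$ is the fraction of $t_{1j},\dots,t_{pj}$ that she lacks.
For $i\notin J$, agent $a_i$ has value at most $1$ and agent $b_i$ has value $1-d_i$, where $d_i$ is her value for the items of $S_i\cup\{t_{i1},\dots,t_{ip}\}$ that she lacks.

Each of the $q(1-q)p^2$ items $t_{ij}$ with $i\notin J$ and $j\in J$ is lacked by $b_i$ or by $a_j$.
It therefore adds at least $1/(2p)$ to $d=\sum_i d_i$.
Moreover, the fractions of the sets $S_i$ with $i\notin J$ that agent $1$ holds sum to at least $p(y-q)$.
Hence
\[
d\ \ge\ \frac p2\cdot q(1-q)+\frac p2\cdot\max\{y-q,0\}.
\]
Since $1-z\le e^{-z}$, the NSW is at most $y\,(2/p)^q e^{-d}$.

If $q\ge\frac12$, then $e^{-d}\le e^{-p(1-q)/4}\le(2/p)^{1-q}$, because $pe^{-p/4}\le 4/e<2$.
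So the NSW is at most $2y/p$.
If $q<\frac12$, then $d\ge py/4$, and the NSW is at most $ye^{-py/4}\le\frac4{ep}$.
\end{proof}

Under the smaller budget agent $1$ cannot afford $x$, so by Claim~\ref{cl:nsw} every Max-NSW allocation gives her all of $S$.
After $k$ items are discounted, this is worth at least $1-\frac1{3p}\ge\frac56$.
Under the larger budget, the claim shows that every Max-NSW allocation gives her $x$.
This exhausts her budget, so her value is $\frac5{2p}$.
The ratio of the two values is at most $\frac3p\le\frac6{n-2}\le\frac{10}n$.
\end{proofof}

\section{Limits of All Fair and Efficient Rules}

We now drop the requirement that the rule maximizes the NSW, and ask only for PO and some approximation of EF1.

\subsection{Warm-up: Two Agents}

Let $\mu=\max\{v_1(S):c(S)\le B_1\}$ be the ideal value of agent $1$, in the sense of Kalai and Smorodinsky~\cite{KS75}.
The {\em reserve rule} considers the allocations with $v_1(X_1)\ge\mu/2$.
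Among them it maximizes $v_2(X_2)$ and, subject to this, $v_1(X_1)$.

\begin{theorem}\label{thm:two}
With two agents, the reserve rule is PO, $\frac12$-EF1 and $\frac12$-monotone.
For any $\alpha>0$ and $\beta>\frac12$, no rule is PO, $\alpha$-EF1 and $\beta$-monotone, even for two agents with identical valuations and three items.
\end{theorem}
\begin{proof}
Any Pareto improvement of the output would also meet the reserve $\mu/2$, so the rule is PO.
The value of agent $1$ lies between $\mu/2$ and $\mu$, and $\mu$ is nondecreasing in $B_1$.
This gives both $\frac12$-EF1 and $\frac12$-monotonicity for her.
The reserve does not depend on $B_2$, so the value of agent $2$ is nondecreasing in $B_2$.

It remains to bound the envy of agent $2$.
Let $S$ be any nonempty set that she can afford, and let $A$ be a set that agent $1$ can afford with $v_1(A)=\mu$.
Order $S$ arbitrarily, and let $t$ be a median item when each $j\in S$ has weight $v_1(\{j\}\cap A)$.
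The items $S'$ before $t$ and the items $S''$ after $t$ then satisfy $v_1(S'\cap A)\le\mu/2$ and $v_1(S''\cap A)\le\mu/2$.
Give agent $2$ the one of $S'$ and $S''$ that she prefers, and give agent $1$ the rest of $A$.
This allocation meets the reserve.
So the rule gives agent $2$ at least $\frac12 v_2(S\setminus\{t\})$.

For the impossibility, take two items $h,h'$ of cost $1$ and value $1$, and an item $x$ of cost $3$ and value $1+\epsilon$, where $0<\epsilon<2\beta-1$.
Consider a PO and $\alpha$-EF1 allocation for the budgets $(2,3)$.
If $x$ is unallocated, then by PO agent $2$ has value at least $1+\epsilon$, so she holds both $h$ and $h'$.
Agent $1$ then has nothing and can afford $\{h,h'\}$, which violates $\alpha$-EF1.
So agent $2$ holds $x$, which exhausts her budget, and by PO agent $1$ has value $2$.
By symmetry, agent $2$ has value $2$ for the budgets $(3,2)$.
But for the budgets $(3,3)$, some agent has value at most $1+\epsilon<2\beta$.
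\end{proof}

The fairness guarantee of the reserve rule is also the best possible for a PO rule with two agents.
This follows from a variant of the tight example in~\cite{WLG21}.

\begin{example}
Two agents have budget $1$ and the same valuation.
For an integer $s\ge2$, there is one item of cost $1$ and value $s$, and there are $2s-1$ items of cost $\frac1{2s-1}$ and value $1$.
If the large item is unallocated, then some agent has value below $s$ and can improve by taking it.
So every PO allocation gives the large item to one agent and all small items to the other.
Such an allocation is not $\alpha$-EF1 for any $\alpha>\frac{s}{2s-2}$, and this bound tends to $\frac12$.
\end{example}

\subsection{Many Agents}

\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1]$ and every integer $\kappa\ge1$, there are constants $C$ and $n_0$ such that the following holds for all $n\ge n_0$ and $k\ge1$.
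There are instances $I$ and $I'$ with $n$ agents and budget-cost ratio at least $\kappa$, where $I'$ is obtained from $I$ by increasing $B_1$, such that
\[
v_1(X_1')\ \le\ \frac{C}{\log_2 n}\cdot v_1(X_1\setminus Q)
\qquad\text{and}\qquad v_1(X_1\setminus Q)>0
\]
for every PO and $\alpha$-EF$k$ allocation $\mathbf{X}$ of $I$, every PO and $\alpha$-EF$k$ allocation $\mathbf{X}'$ of $I'$, and every set $Q$ of at most $k$ items.
\end{theorem}

In particular, no PO and $\alpha$-EF1 rule is better than $\frac{C}{\log_2 n}$-monotone up to $n-1$ items.

We describe the idea before the details.
The agents other than agent $1$ form the {\em crowd}.
There is a ladder of piles $T_0,\dots,T_R$, and agent $1$ values each pile twice as much as the one below it.
The crowd can release $T_r$ at a total loss of $r$, and whatever agent $1$ does not take from a released pile goes to a single {\em owner}.
If she takes little of the pile, she envies its owner.
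If she takes much of it, the crowd would lose less by serving her from the next pile.
This pushes her to the top of the ladder.

With the larger budget she can also afford a large amount of {\em gold}.
Giving her gold is cheaper for the crowd than releasing a high pile, so the top of the ladder is no longer efficient.
But many agents want the gold, so fairness lets her keep only a small part of it.

\subsection{Proof of Theorem~\ref{thm:main}}

Decreasing $\alpha$ only strengthens the statement, so we assume that $\alpha=1/a$ for an integer $a\ge4$.
Define
\[
D=32a+5\kappa,\qquad Z=aD+1,\qquad G=\left\lfloor\tfrac14\log_2 n\right\rfloor,\qquad R=2G,\qquad L=8^G.
\]
Note that $D$ and $Z$ do not depend on $n$ or $k$.
For all large $n$ we have
\begin{equation}\label{eq:params}
2^R(R+D+4\kappa)\le\frac{L}{16a},\qquad
G\ge4a(2Z+1),\qquad
2^{1-G}+\frac{G+4}{L}\le\frac1G .
\end{equation}
The first inequality also gives $L>4D$, $L\ge 32a$, $L\ge G$ and $L\ge\kappa$.

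\paragraph{The instances.}
A {\em parcel} is a set of $k$ identical items.
We state costs and values per parcel and measure amounts in parcels, so amounts are multiples of $1/k$.

There are {\em rungs} $r=0,\dots,R$.
Rung $r$ has a pile $T_r$ of $L$ parcels and an agent called its {\em owner}.
Rung $0$ has nothing else.
For $r\ge1$, let $q_r=L(r+D)$.
Rung $r$ then also has
\begin{itemize}
\item for each $\ell\in\{1,\dots,L\}$, two agents, a {\em porter} and a {\em keeper}, and one item, a {\em key};
\item for each $h\in\{1,\dots,q_r\}$, one agent, a {\em guard}, and one item, a {\em block};
\item for each pair $(\ell,h)$, one item, a {\em token}.
\end{itemize}
The rungs contain $O(G^2 8^G)$ agents, while $n\ge16^G$.
So for large $n$ they contain at most half of the $n-1$ crowd agents.
The remaining crowd agents are {\em rivals}, and there are at least $\frac{n-1}2\ge L$ of them.
Outside the rungs there are $L$ parcels of {\em gold} and a supply of {\em coins}.
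The costs and values are as follows, where the first four rows refer to items and agents of the same rung $r$.

\begin{center}
\begin{tabular}{lcl}
\toprule
items & cost & values\\
\midrule
parcel $\ell$ of $T_r$ & $1/L$ & $2^r$ for agent $1$; \ $D/L$ for the owner; \ $2$ for porter $\ell$ if $r\ge 1$\\
key $\ell$ & $1/L$ & $2$ for porter $\ell$; \ $2$ for keeper $\ell$\\
token $(\ell,h)$ & $1/(Lq_r)$ & $2/q_r$ for keeper $\ell$; \ $1/L$ for guard $h$\\
block $h$ & $1/q_r$ & $1-1/L$ for guard $h$\\
parcel of gold & $1$ & $2^{R+2}$ for agent $1$; \ $G/L$ for every rival\\
coin & $0$ & $\delta$ for every crowd agent\\
\bottomrule
\end{tabular}
\end{center}

In addition, every porter, keeper and guard has $\kappa$ private {\em ballast} items, each of cost $1$ and of value $5$ to her.
Their only purpose is to make the budget-cost ratio large.
We choose $\delta\le1/k$ so that $1/\delta$ is an integer and every crowd agent values every item at an integer multiple of $\delta$.
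The total value of the coins is $Z(n-1)$.

Porters and keepers have budget $\kappa+1/L$, and guards of rung $r$ have budget $\kappa+1/q_r$.
Owners have budget $\kappa$, and rivals have budget $L$.
Agent $1$ has budget $\kappa$ in $I$ and budget $L$ in $I'$.
Every cost is at most $1$ and every budget is at least $\kappa$, as required.
In both instances agent $1$ can afford an entire pile.

\paragraph{Deficits.}
The {\em baseline} is the following allocation.
Every porter holds her parcel, every keeper her key, and every guard her $L$ tokens, each together with her ballast.
The owner of rung $0$ holds $T_0$, and $L$ of the rivals hold one parcel of gold each.
All other items are unallocated.

For an allocation $\mathbf{X}$, the {\em deficit} of a set of crowd agents is their total value in the baseline minus their total value for the items other than coins that they hold in $\mathbf{X}$.
Let $\Delta(\mathbf{X})$ be the deficit of the whole crowd, and let $\Delta_r(\mathbf{X})$ be the deficit of the agents of rung $r$.
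Let $w_r$ and $f_r$ be the amounts of $T_r$ held by its owner and by agent $1$, respectively.

Starting from the baseline, we can {\em release} $T_r$ for $r\ge1$ as follows.
The guards of rung $r$ take their blocks, the keepers take their tokens, and the porters take their keys.
The porters and keepers lose nothing, and the guards lose $q_r/L=r+D$ in total.
If $T_r$ is then divided between its owner and agent $1$, the deficit is $r+D(1-w_r/L)$.
The same formula holds for $T_0$, which needs no release.
The next lemma says that the only other way to supply agent $1$ from a pile costs at least $1$ per parcel.

\begin{lemma}\label{lem:rung}
Let $\mathbf{X}$ be a PO allocation of $I$ or $I'$. Then every rung $r$ satisfies
\[
\Delta_r(\mathbf{X})\ge r+D\left(1-\frac{w_r}{L}\right)
\qquad\text{or}\qquad
\Delta_r(\mathbf{X})\ge f_r ,
\]
and rung $0$ satisfies the first inequality.
\end{lemma}

We prove this lemma in Section~\ref{sec:rung}.
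Call a rung {\em open} in $\mathbf{X}$ if it satisfies the first inequality, and {\em closed} otherwise.
By the lemma, every rung has a nonnegative deficit.
So do the rivals, since they hold all the gold in the baseline.
In particular, the closed rungs satisfy
\begin{equation}\label{eq:closed}
\sum_{r\text{ closed}} f_r\ \le\ \Delta(\mathbf{X}).
\end{equation}

We next show that a fair and efficient allocation serves agent $1$ at least as cheaply as any of the simple alternatives above.

\begin{lemma}\label{lem:transfer}
Let $\mathbf{X}$ be a PO and $\alpha$-EF$k$ allocation of $I$ or $I'$.
Let $\mathbf{Y}$ be an allocation of the same instance in which all coins are unallocated, every crowd agent has value at most $D$, and $v_1(Y_1)\ge v_1(X_1)$.
Then $\Delta(\mathbf{X})\le\Delta(\mathbf{Y})$.
\end{lemma}
\begin{proof}
Coins have cost zero and are valued only by the crowd, so by PO the crowd holds all of them in $\mathbf{X}$.
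Some crowd agent therefore holds coins worth at least $Z$.
Everyone can afford these coins.
By $\alpha$-EF$k$, every crowd agent $i$ has
\[
v_i(X_i)\ \ge\ \frac{Z-k\delta}{a}\ \ge\ D\ \ge\ v_i(Y_i).
\]
Suppose that $\Delta(\mathbf{Y})<\Delta(\mathbf{X})$.
Add to $Y_i$ coins worth exactly $v_i(X_i)-v_i(Y_i)$, which is a nonnegative integer multiple of $\delta$.
Over the whole crowd this uses coins worth $Z(n-1)-\Delta(\mathbf{X})+\Delta(\mathbf{Y})$, so at least one coin is left.
Giving it to a crowd agent yields a Pareto improvement of $\mathbf{X}$, a contradiction.
\end{proof}

In the baseline, and after a pile is released, every crowd agent has value at most $\max\{D,5\kappa+2\}=D$.
Let $\mathbf{X}$ be PO and $\alpha$-EF$k$, and let $u=v_1(X_1)$.
If $u\le L2^r$, then we can give agent $1$ exactly $\lceil u/2^r\rceil$ parcels of $T_r$ and give the rest to its owner.
Lemma~\ref{lem:transfer} thus yields
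\begin{equation}\label{eq:upper}
\Delta(\mathbf{X})\ \le\ r+D\cdot\frac{u}{L2^r}+\frac DL
\qquad\text{for all $r\in\{0,\dots,R\}$ with $u\le L2^r$.}
\end{equation}

We can now bound the value of agent $1$ in each instance.

\begin{lemma}[Smaller Budget]\label{lem:small}
In every PO and $\alpha$-EF$k$ allocation $\mathbf{X}$ of $I$, we have $v_1(X_1)\ge\frac{L2^R}{4a}$.
\end{lemma}
\begin{proof}
Let $u=v_1(X_1)$, and suppose that $u<\frac{L2^R}{4a}$.
By~\eqref{eq:upper} with $r=R$, we have $\Delta(\mathbf{X})\le R+D$.
Let $\sigma$ be the value that agent $1$ obtains from closed rungs and from gold.
She can afford at most $\kappa$ parcels of gold, so~\eqref{eq:closed} and~\eqref{eq:params} give
\begin{equation}\label{eq:sigma}
\sigma\ \le\ 2^R(R+D)+\kappa\, 2^{R+2}\ \le\ \frac{L}{16a}.
\end{equation}
Let $t$ be the highest open rung, which exists because rung $0$ is open.
Let $y=u/(L2^t)$.

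\paragraph{Case 1: $y<\frac1{4a}$.}
Agent $1$ can afford the part of $T_t$ that its owner holds, and $k$ items make up one parcel.
So $\alpha$-EF$k$ gives $u\ge(w_t-1)2^t/a$, and hence $w_t<L/4+1\le L/2$.
Since rung $t$ is open, $\Delta(\mathbf{X})\ge t+D/2$.
But~\eqref{eq:upper} with $r=t$ gives $\Delta(\mathbf{X})\le t+\frac D{4a}+\frac DL<t+D/2$, a contradiction.

\paragraph{Case 2: $y\ge\frac1{4a}$.}
Our assumption on $u$ implies $t<R$.
Also $u\ge\frac L{4a}$, so $\sigma\le u/4$ by~\eqref{eq:sigma}.
Every open rung satisfies $r\le t$ and $f_r\le L-w_r$.
Summing the deficits of the open rungs, we obtain
\[
\Delta(\mathbf{X})\ \ge\ t+\frac DL\sum_{r\text{ open}}f_r\ \ge\ t+\frac DL\cdot\frac{u-\sigma}{2^t}\ \ge\ t+\frac34\,Dy .
\]
On the other hand, $u\le\sigma+L(2^{t+1}-1)\le L2^{t+1}$.
So~\eqref{eq:upper} applies with $r=t+1$ and gives
\[
\Delta(\mathbf{X})\ \le\ t+1+\frac12\,Dy+\frac DL .
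\]
The two bounds imply $Dy/4\le1+D/L<2$.
This contradicts $D\ge32a$ and $y\ge\frac1{4a}$.
\end{proof}

\begin{lemma}[Larger Budget]\label{lem:large}
In every PO and $\alpha$-EF$k$ allocation $\mathbf{X}'$ of $I'$, we have $v_1(X_1')\le\frac{13aZ}{G}\cdot L2^R$.
\end{lemma}
\begin{proof}
Let $u=v_1(X_1')$, and let $g$ be the amount of gold that agent $1$ holds.
The rivals have total value at most $Z(n-1)+G$, and there are at least $\frac{n-1}2\ge G$ of them.
So some rival has value at most $2Z+1$.
She can afford all the gold, so $\alpha$-EF$k$ gives $(g-1)G/L\le a(2Z+1)$.
By~\eqref{eq:params},
\begin{equation}\label{eq:gold}
g\ \le\ 1+\frac{a(2Z+1)}{G}\cdot L\ \le\ \frac L2 .
\end{equation}
All piles together are worth less than $L2^{R+1}$ to agent $1$.
Hence $u\le g2^{R+2}+L2^{R+1}\le L2^{R+2}$, which is her value for all the gold.

Let $\mathbf{Y}$ be the baseline with all the gold moved to agent $1$.
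She can afford it in $I'$, and $\Delta(\mathbf{Y})=G$.
By Lemma~\ref{lem:transfer}, $\Delta(\mathbf{X}')\le G$.
So every open rung has $r\le G$, and by~\eqref{eq:closed} she holds at most $G$ parcels from closed rungs.
It follows that
\[
u\ \le\ L2^{G+1}+G2^R+g2^{R+2}.
\]
Using $R=2G$, \eqref{eq:gold} and~\eqref{eq:params}, we conclude that
\[
\frac{u}{L2^R}\ \le\ 2^{1-G}+\frac{G+4}{L}+\frac{4a(2Z+1)}{G}\ \le\ \frac{1+4a(2Z+1)}{G}\ \le\ \frac{13aZ}{G}.
\]
\end{proof}

To finish the proof of Theorem~\ref{thm:main}, note that any set $Q$ of at most $k$ items is worth at most $2^{R+2}$ to agent $1$.
By Lemma~\ref{lem:small} and $L\ge32a$,
\[
v_1(X_1\setminus Q)\ \ge\ \frac{L2^R}{4a}-2^{R+2}\ \ge\ \frac{L2^R}{8a}\ >\ 0 .
\]
By Lemma~\ref{lem:large}, $v_1(X_1')\le\frac{104a^2Z}{G}\cdot v_1(X_1\setminus Q)$.
For large $n$ we have $G\ge\frac15\log_2 n$, so the theorem holds with $C=520a^2Z$.
\hfill\rule{2mm}{2mm}

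\subsection{Proof of Lemma~\ref{lem:rung}}\label{sec:rung}

\begin{proofof}{Lemma~\ref{lem:rung}}
For rung $0$ we have $\Delta_0(\mathbf{X})=D(1-w_0/L)$ by definition.
Fix $r\ge1$.

We first observe that every porter, keeper and guard holds all her ballast.
Each ballast item is worth $5$ to her and nothing to anyone else.
All other items together, apart from coins, are worth at most $4$ to her.
If she lacked a ballast item, then replacing everything she holds, apart from coins, by her $\kappa$ ballast items would be a Pareto improvement.

Thus a porter or keeper has a remaining budget of $1/L$, which her key exhausts.
A guard has a remaining budget of $1/q_r$, which her block exhausts.
Ignoring ballast and coins, the value of a porter or keeper is at most $2$, and that of a guard is at most $1$.
These are their baseline values, so each of them has a nonnegative deficit.

Let $\lambda$ be the fraction of the guards who lack at least one of their tokens.
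Such a guard has value at most $1-1/L$, with or without her block.
So the guards have a deficit of at least $\lambda q_r/L=\lambda(r+D)$.

Let $\phi_\ell$ be the fraction of parcel $\ell$ that porter $\ell$ does not hold.
If she does not hold key $\ell$, then her deficit is $2\phi_\ell$.
If she does, then keeper $\ell$ can obtain value only from tokens.
At most $\lambda q_r$ of this keeper's tokens are not held by guards, so her deficit is at least $2(1-\lambda)$.
In both cases the two agents together have a deficit of at least $2(1-\lambda)\phi_\ell$.

Let $\phi=\sum_\ell\phi_\ell$, and note that $\phi\ge w_r+f_r$.
The owner has value $0$ in the baseline and, ignoring coins, value $Dw_r/L$ in $\mathbf{X}$.
Therefore
\[
\Delta_r(\mathbf{X})\ \ge\ \lambda(r+D)+(1-\lambda)\cdot2\phi-\frac{Dw_r}{L}\ \ge\ \min\{r+D,\,2\phi\}-\frac{Dw_r}{L}.
\]
If the minimum is $r+D$, this is the first inequality of the lemma.
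Otherwise, since $D\le L$, we get $\Delta_r(\mathbf{X})\ge2\phi-w_r\ge f_r$.
\end{proofof}

\section{Discussion and Future Directions}

Efficiency alone does not punish a larger budget.
Serial dictatorship, in which each agent in turn maximizes her value subject to preserving the values of the earlier agents, is PO and $1$-monotone.
This is because the values of the earlier agents do not depend on her budget.
Our results show that adding any fixed approximation of EF1 forces a worst-case loss that grows with the number of agents.

Indivisibility is also essential to an unbounded loss.
Suppose that the items are divisible and that all agents can have positive value under the smaller budget.
Let $r_i$ be the ratio of the Max-NSW value of agent $i$ after and before $B_1$ is increased.
The old allocation is feasible after the increase, so first-order optimality gives $\sum_i 1/r_i\le n$.
The new bundles of the other agents are feasible before the increase, so $\sum_{i\ne1}r_i\le n$.
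Adding the two inequalities and using $r_i+1/r_i\ge2$ gives $r_1\ge\frac12$.
This is the same factor that appears for misreported values in~\cite{TV24}.

Several questions remain.
First, for fixed $\alpha\le1/4$, the best monotonicity factor up to $n-1$ items among PO and $\alpha$-EF1 rules is $\Omega(1/n)$ and $O(1/\log n)$.
We do not know where in this range it lies.
Second, for $n\ge3$ we do not know whether some PO and approximately EF1 rule has a positive monotonicity factor when no item is discounted, even if both factors may depend on $n$.
Finally, one can replace PO by the weaker requirement that no agent envies an affordable set of unallocated items by more than one item.
Exact EF1 allocations of this kind always exist~\cite{BKSS23b}, and it would be interesting to know whether they can be selected by a $1$-monotone rule.

\end{document}
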